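\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Rfix}{\mathfrak{R}^{\mathrm{fix}}}
\newcommand{\Rada}{\mathfrak{R}^{\mathrm{ada}}}
\newcommand{\MM}{\mathfrak{M}}

\title{Minimax regret in tabular RL under local differential privacy,\\ with and without interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $K$ users runs a policy for $H$ steps in an unknown time-homogeneous MDP with $S$ states and $A$ actions, and reports the trajectory under $\epsilon$-local differential privacy (LDP). We prove regret bounds that match up to logarithmic factors once $K$ exceeds a polynomial burn-in. Let $\epsilon\le1$. If all users apply the same mechanism and $S$ is large compared with $H$, the minimax regret is $H^2S\sqrt{AK}/\epsilon$. If the mechanism may depend on past messages, it is $HS\sqrt{A\min(A,H)K}/\epsilon$, and changing the mechanism once is enough. With a bounded number of actions, interaction therefore saves a factor $H$ and makes private RL as easy as private contextual bandits. For $S\ge10H^{3/2}$ we determine the interactive rate at every $\epsilon>0$. The upper bounds for small $\epsilon$ assume a fixed initial distribution, and their burn-in depends on the smallest nonzero probability with which a state can be reached. For $\epsilon\ge4\log(SAH)$ neither restriction is needed, and a fixed mechanism attains the optimal rate $H\sqrt{SAK(1+H/\epsilon)}$.
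\end{abstract}

\section{Introduction}
In \emph{reinforcement learning} (RL), a decision-maker improves its policy from the record of past interactions. When it interacts with patients or customers, this record is sensitive. \emph{Local differential privacy} (LDP)~\cite{duchi} removes the need to trust the decision-maker: every user passes their trajectory through a randomized \emph{mechanism} and reveals only the output. We ask how much regret this protection costs in a time-homogeneous MDP with $S$ states, $A$ actions and horizon $H$, when $K$ users each play one episode.

Richard~\cite{richard} answered this question for $H=1$, where the rate is $S\sqrt{AK}/\epsilon$ if $\epsilon\le1$. For $H>1$ he placed the minimax regret between $HS\sqrt{AK}/\epsilon$ and $H^2S^2\sqrt{AK}/\epsilon$ and asked how to close the gap. He suggested that the lower bound is the truth, because without privacy RL is only $H$ times as hard as contextual bandits. Yang~\cite{yang} showed that this fails when the mechanism is fixed in advance, by proving a lower bound $H^2S\sqrt K/\epsilon$ for two actions. The rate remained unknown, as did the effect of adapting the mechanism to past messages.

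\paragraph{Our contributions}
We identify the rate for both kinds of mechanisms. Let $m=\min(A,H)$ and $\sigma^2=e^\epsilon/(e^\epsilon-1)^2$. For adaptive mechanisms, every $\epsilon>0$ and $S\ge10H^{3/2}$, the minimax regret is
\begin{equation}\label{eq:main}
H\sqrt{SAK\Big(1+\frac H\epsilon+Sm\sigma^2\Big)}
\end{equation}
up to logarithmic factors. For $\epsilon\le1$ this equals $HS\sqrt{AmK}/\epsilon$, and the condition on $S$ is not needed. Richard's suggestion is thus correct for adaptive mechanisms when $A$ is bounded, and in general it is off by exactly $\sqrt{\min(A,H)}$. The upper bound rests on a summary of the trajectory that evaluates each state-action pair for all $H$ remaining horizons at once, yet has Euclidean norm only $\tilde O(H)$.

For a fixed mechanism, $\epsilon\le1$ and $S\ge H^5\log(SA)$, the minimax regret is $H^2S\sqrt{AK}/\epsilon$. Yang's bound is therefore tight, and adaptivity is worth a factor $H/\sqrt m$.

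For $\epsilon\ge4\log(SAH)$, a fixed mechanism attains~\eqref{eq:main}. The non-private rate is recovered only when $\epsilon=\tilde\Omega(H)$, whereas $\epsilon\approx\log S$ suffices for contextual bandits.

\begin{center}
\begin{tabular}{llll}
\toprule
$\epsilon\le1$ & Previous lower bound & Previous upper bound & This paper\\
\midrule
Fixed & $HS\sqrt{AK}/\epsilon$ \cite{richard} & $H^2S^2\sqrt{AK}/\epsilon$ \cite{richard} & $\tilde\Theta(H^2S\sqrt{AK}/\epsilon)$\\
 & $H^2S\sqrt{K}/\epsilon$ if $A=2$ \cite{yang} & & \\
Adaptive & $HS\sqrt{AK}/\epsilon$ \cite{richard} & $H^2S^2\sqrt{AK}/\epsilon$ \cite{richard} & $\tilde\Theta(HS\sqrt{AmK}/\epsilon)$\\
\bottomrule
\end{tabular}
\end{center}

These rates hold after a polynomial burn-in. The lower bounds, and the upper bound for $\epsilon\ge4\log(SAH)$, apply to the full class of MDPs studied in~\cite{richard}. The upper bounds for smaller $\epsilon$ are more limited: they assume a fixed initial distribution, and their burn-in is also polynomial in $1/p$, where $p$ is the smallest nonzero probability with which a state can be reached. Neither the algorithms nor the rates depend on $p$. Whether these rates hold uniformly in $p$ is left open (Section~\ref{sec:conclusion}).

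\section{Related Work}
Without privacy, the minimax regret of time-homogeneous tabular RL is $\tilde\Theta(H\sqrt{SAK})$ for large $K$~\cite{azar,mvp}. Regret under LDP was first studied by Garcelon et al.~\cite{garcelon}, and later for time-varying kernels in~\cite{chowdhury,qiao}. These works, like~\cite{richard}, privatize transition counts. For linear mixture MDPs, Liao et al.~\cite{liao} privatize statistics that depend on the current value estimate.

The closest works are~\cite{richard} and~\cite{yang}. Theorem~\ref{thm:lbfix} extends Yang's theorem from two to $A$ actions, under a stronger condition on $S$ than his $S\ge CH^4$. Its two main devices appear in~\cite{yang}: different arrival times probe different components of one transition law, and random signs hide these components from the mechanism.

Our upper bounds borrow the law of total variance from~\cite{azar}, the use of a reference value function from~\cite{ucbadv}, and reward-free exploration from~\cite{kaufmann}. The slow variation of the optimal values with the horizon was exploited for linear MDPs in~\cite{hflinear}, and returns were treated as linear bandit feedback in~\cite{efroni}. On the privacy side we build on optimized unary encoding (OUE)~\cite{oue} and on the Fisher information inequalities of~\cite{barnes}. Centering a mechanism at a preliminary estimate is a known idea in private estimation~\cite{steinberger,userlevel}, and mechanisms for sparse vectors were developed in~\cite{sparse}. Interaction is known to change the minimax rate of some estimation problems~\cite{butucea}.

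\section{Episodic Tabular RL under LDP}\label{sec:setting}
\paragraph{Notations}
Throughout, $S\ge4$, $A\ge2$, $H\ge4$ and $[n]=\{1,\dots,n\}$. We write
\[
m=\min(A,H),\qquad \sigma^2=\frac{e^\epsilon}{(e^\epsilon-1)^2},\qquad L=\log(SAHK).
\]
Note that $\sigma\le1/\epsilon$ always, and that $\sigma\ge1/(2\epsilon)$ if $\epsilon\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $L$.

\paragraph{MDPs, value functions and regret}
We use the model of~\cite{richard}. In episode $k\in[K]$, the state $S_1$ is drawn from $\rho^k$. At step $h\in[H]$, the user draws an action $A_h\sim\pi^k_h(\cdot\mid S_h)$, receives a reward in $[0,1]$ and moves to $S_{h+1}$. The law of the reward and of the next state depends only on $(S_h,A_h)$. These laws and $(\rho^k)_k$ are unknown, and $\MM$ is the set of all such instances. We write $V_h^\pi$, $V_h^*$ and $Q_h^*$ for the usual value functions, and call $V^*_h(s)-Q^*_h(s,a)$ the \emph{gap} of $a$ at $(h,s)$. The regret is $\EE\sum_{k=1}^K(V_1^*-V_1^{\pi^k})(S_1^k)$.

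\paragraph{Private interaction}
A mechanism $\mathcal M$ maps a trajectory to a random message. It is $\epsilon$-LDP if $\PP(\mathcal M(\tau)\in E)\le e^\epsilon\PP(\mathcal M(\tau')\in E)$ for all trajectories $\tau,\tau'$ and measurable sets $E$. The decision-maker chooses $\pi^k$ from the past messages and its own randomness. The mechanism is \emph{fixed} (non-interactive) if it is the same in all episodes. It is \emph{adaptive} (sequentially interactive) if an $\epsilon$-LDP mechanism is chosen in each episode together with $\pi^k$. For a class $\mathfrak C$ of instances, the corresponding minimax regrets are denoted by $\Rfix(\mathfrak C)\ge\Rada(\mathfrak C)$.

\paragraph{Reachability and burn-in}
Let $\MM_p\subset\MM$ be the set of instances in which $\rho^k$ does not depend on $k$ and every state $s$ satisfies
\[
\max_\pi\PP^\pi(S_h=s\text{ for some }h\in[H])\in\{0\}\cup[p,1].
\]
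Every MDP with a fixed initial distribution lies in $\MM_p$ for some $p>0$. We say that $K$ is \emph{large} if $K\ge\big(SAH(1+1/\epsilon)/p\big)^C$ for a sufficiently large absolute constant $C$. We write $O_*(x)$ for a quantity at most $x$ times a fixed polynomial in $S,A,H,1/\epsilon,1/p,L$ in absolute value. Thus $O_*(K^{-a})$ is small for large $K$ and fixed $a>0$. In the lower bounds $p=1/(8S)$, so their burn-in involves only $S,A,H,\epsilon$.

\section{Private RL with an adaptive mechanism}
\subsection{Lower bound}
\begin{theorem}\label{thm:lbada}
For every $\epsilon>0$ and large $K$,
\[
\Rada(\MM_{1/(8S)})\ge c\,HS\sigma\sqrt{AmK}.
\]
If moreover $S\ge10H^{3/2}$, then $\Rada(\MM_{1/(8S)})\ge c\,H\sqrt{SAK(1+H/\epsilon)}$.
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:lbada} for the full proof)]
For the first bound, the user reaches a random decision state at one of about $m$ random times. We split the actions into groups whose values, as functions of the arrival time, are tangents to a parabola. Each arrival time then has its own group of nearly optimal actions, which yields a bandit with about $Sm$ contexts and $A/m$ arms.

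For the second bound, the user performs a random walk of about $H$ steps, each of which changes the value by about $H/\sqrt H$. The trajectory carries about $H$ units of Fisher information on the best actions, and a message retains at most $2\epsilon$ of them.
\end{proof}

\subsection{Upper bound}
We first describe the procedure, which we call Residual-OUE, informally. A warm-up produces a rough model $\hat P$. Let $U_t$ be its optimal value function when $t$ steps remain. To first order, a state-action pair $z$ matters only through the expectations of $\text{reward}+U_t(\text{next state})$ for $t\le H$. Users therefore report \emph{residuals}, that is, differences between these quantities and their predictions under $\hat P$.

The noise that LDP adds to each coordinate of a vector is proportional to the Euclidean norm of that vector. For a single $t$, the residuals summed within each pair form a vector of norm $\tilde O(H)$. Listing all $t$ would multiply the norm by $\sqrt H$. We avoid this loss by reporting residuals of the differences $U_{t'}-U_t$ over dyadic intervals $(t,t']$. An interval of length $\ell$ contributes only $O(H\ell)$ to the total variance, so all intervals together contribute $O(H^2\log H)$.

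\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Residual-OUE} (the components are defined in Appendix~\ref{app:ubada})
\begin{enumerate}
\item Explore for $\lceil\sqrt K\rceil$ episodes with the histogram mechanism (Lemma~\ref{lem:explore}). Publish the resulting model $\hat P$, which defines the residual mechanism.
\item In each remaining episode:
\begin{itemize}
\item \emph{Decision-maker.} Among the models satisfying~\eqref{eq:consistent} and~\eqref{eq:plausible}, select one with the largest optimal value, and send a deterministic optimal policy for it.
\item \emph{User.} Run the policy and toss a fair coin. Send the coin and, according to its value, the output of the histogram mechanism or of the residual mechanism.
\end{itemize}
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:ubada}
Residual-OUE is $\epsilon$-LDP and changes its mechanism once. For all $\epsilon,p>0$ and large $K$, its regret on every instance of $\MM_p$ is
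\[
\tilde O\Big(H\sqrt{SAK\big(Sm\sigma^2+\min(H,Sm)\big)}\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:ubada} for the full proof)]
Lemma~\ref{lem:norm} bounds the norm of the residual vector. Subsampling its coordinates and applying OUE estimates each coordinate with variance $\tilde O(H^2\sigma^2)$, plus $\tilde O(H^2)$ if the pair was visited. A deterministic policy can use at most $Sm$ pairs, and the noise on the others is discarded. The histogram serves only to estimate visit counts and to correct for the error in $U_t$. Its noise is multiplied by the error of $\hat P$ and is of lower order.
\end{proof}

\section{Private RL with a fixed mechanism}
\subsection{Lower bound}
\begin{theorem}\label{thm:lbfix}
If $\epsilon\le1$, $S\ge H^5\log(SA)$ and $K$ is large, then $\Rfix(\MM_{1/(8S)})\ge c\,H^2S\sqrt{AK}/\epsilon$.
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:lbfix} for the full proof)]
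As in~\cite{yang}, the value of the state that follows a decision depends on the arrival time through random signs that the mechanism does not know. This creates about $SH$ contexts, each with $A$ arms. The mechanism can detect a sign only through an event whose probability it changes by $O(1/H)$.
\end{proof}

\subsection{Upper bound}
A fixed mechanism cannot compute residuals. It can, however, report the total reward of the episode, and this is enough to match Theorem~\ref{thm:lbfix}.

\begin{theorem}\label{thm:ubfix}
Let $\epsilon\le1$. There are a fixed $\epsilon$-LDP mechanism and an algorithm such that, for all $p>0$ and large $K$, the regret on every instance of $\MM_p$ is at most $C\,H^2S\sqrt{AK\log(AK)}/\epsilon$.
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:ubfix} for the full proof)]
The value of a policy is linear in its occupancy measure, which is unknown. The warm-up lets us discard all actions whose gap is much larger than $K^{-1/5}$. Exploring among the remaining policies is cheap, so we can learn their occupancy measures to accuracy $K^{-1/3}$. The two errors multiply. We obtain a linear bandit in dimension $SAH$, with at most $A^{SH}$ arms and misspecification $o(K^{-1/2})$.
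\end{proof}

When $\epsilon$ is large, the budget can be split between several copies of the histogram mechanism. No assumption on the instance is then needed.

\begin{theorem}\label{thm:low}
Let $\epsilon\ge4\log(SAH)$. For every $K$,
\[
\Rfix(\MM)=\tilde O\Big(H\sqrt{SAK(1+H/\epsilon)}+H^3S^3A\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch (see Appendix~\ref{app:low} for the full proof)]
Averaging $R$ copies is almost as good as observing $R$ random steps of the trajectory, which multiplies variances by $O(H/R)$. An optimistic analysis with Bernstein-type confidence sets concludes.
\end{proof}

\begin{corollary}\label{cor:main}
Let $p\le1/(8S)$ and let $K$ be large.
\begin{enumerate}
\item If $\epsilon\le1$, then $\Rada(\MM_p)=\tilde\Theta(HS\sqrt{AmK}/\epsilon)$.
\item If $\epsilon\le1$ and $S\ge H^5\log(SA)$, then $\Rfix(\MM_p)=\tilde\Theta(H^2S\sqrt{AK}/\epsilon)$.
\item If $S\ge10H^{3/2}$, then $\Rada(\MM_p)$ equals~\eqref{eq:main} up to logarithmic factors, for every $\epsilon>0$.
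\item If $S\ge10H^{3/2}$ and $\epsilon\ge4\log(SAH)$, then $\Rfix(\MM)$ and $\Rada(\MM)$ are both $\tilde\Theta(H\sqrt{SAK(1+H/\epsilon)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorems~\ref{thm:lbada} and~\ref{thm:lbfix}. The upper bounds in items 1, 2 and 4 are Theorems~\ref{thm:ubada}, \ref{thm:ubfix} and~\ref{thm:low}. For item 3, use Theorem~\ref{thm:low} if $\epsilon\ge4\log(SAH)$. Otherwise $H\le4LH/\epsilon$, and Theorem~\ref{thm:ubada} applies.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
After the burn-in, and for $S$ large compared with $H$, the gap $HS$ left in~\cite{richard} splits in two: with a fixed mechanism, the lower bound was loose by $H$ and the upper bound by $S$. One change of mechanism lowers the regret to within $\sqrt{\min(A,H)}$ of the contextual bandit bound.

The main remaining question is whether the rates for small $\epsilon$ hold on all of $\MM$. A region that is entered with probability of order $K^{-1/2}$ contributes to the leading term, but our warm-up cannot learn it. Varying initial distributions cause a similar difficulty. We also do not know the rate of fixed mechanisms for small $S$ or for $1<\epsilon<4\log(SAH)$. Finally, we made no attempt to make the algorithms computationally efficient.

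\begin{thebibliography}{99}\small
\bibitem{userlevel} J.~Acharya, Y.~Liu and Z.~Sun. Discrete distribution estimation under user-level local differential privacy. AISTATS, 2023.
\bibitem{azar} M.~G. Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem{barnes} L.~P. Barnes, W.-N. Chen and A.~\"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
\bibitem{bercu} B.~Bercu and A.~Touati. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., 2008.
\bibitem{butucea} C.~Butucea, A.~Rohde and L.~Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. Ann. Statist., 2023.
\bibitem{chowdhury} S.~R. Chowdhury and X.~Zhou. Differentially private regret minimization in episodic Markov decision processes. AAAI, 2022.
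\bibitem{duchi} J.~C. Duchi, M.~I. Jordan and M.~J. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
\bibitem{efroni} Y.~Efroni, N.~Merlis and S.~Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
\bibitem{freedman} D.~A. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
\bibitem{garcelon} E.~Garcelon, V.~Perchet, C.~Pike-Burke and M.~Pirotta. Local differential privacy for regret minimization in reinforcement learning. NeurIPS, 2021.
\bibitem{kaufmann} E.~Kaufmann, P.~M\'enard, O.~D. Domingues, A.~Jonsson, E.~Leurent and M.~Valko. Adaptive reward-free exploration. ALT, 2021.
\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem{liao} C.~Liao, J.~He and Q.~Gu. Locally differentially private reinforcement learning for linear mixture Markov decision processes. arXiv:2110.10133, 2021.
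\bibitem{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{qiao} D.~Qiao and Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS, 2023.
\bibitem{richard} H.~Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026, 2026.
\bibitem{steinberger} L.~Steinberger. Efficiency in local differential privacy. arXiv:2301.10600, 2023.
\bibitem{oue} T.~Wang, J.~Blocki, N.~Li and S.~Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.
\bibitem{yang} K.~Yang. A lower bound of order $H^2S\sqrt K/\varepsilon$ on minimax regret in locally private tabular reinforcement learning: a negative answer to Richard's main open question. arXiv:2612.20637, 2026.
\bibitem{mvp} Z.~Zhang, X.~Ji and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
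\bibitem{hflinear} Z.~Zhang, J.~D. Lee, Y.~Chen and S.~S. Du. Horizon-free regret for linear Markov decision processes. ICLR, 2024.
\bibitem{ucbadv} Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
\bibitem{sparse} M.~Zhou, T.~Wang, T.-H.~H. Chan, G.~Fanti and E.~Shi. Locally differentially private sparse vector aggregation. IEEE S\&P, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lbada}}\label{app:lbada}
\subsection{A general lower bound}
All our lower bounds perturb a base instance $I_0\in\MM_{1/(4S)}$ with deterministic rewards and transition kernel $P_0$. We specify $n$ distinct \emph{contexts} $(h_i,s_i)$. For each context we specify $B\ge2$ distinct actions $a_{i1},\dots,a_{iB}$ that are optimal there in $I_0$. We also specify a function $\phi_i:[S]\to[-1,1]$ that has mean zero under $P_0(\cdot\mid s_i,a_{ij})$ for every $j$.

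Let $G$ be the total reward of an episode, let $M$ be the message, and let $\EE_0^\pi$ be the expectation under policy $\pi$ in $I_0$. Define
\[
Z_{ij}=\sum_{h=1}^H\ind{(S_h,A_h)=(s_i,a_{ij})}\,\phi_i(S_{h+1}),\qquad
\Phi_{ij}(\pi,\mathcal M)=\EE_0^\pi\big[\EE_0^\pi[Z_{ij}\mid M]^2\big].
\]
Note that $\EE_0^\pi Z_{ij}=0$. Call a policy \emph{greedy} if it uses only actions that are optimal in $I_0$.

\begin{lemma}\label{lem:lb}
Let $\Gamma,g,\Phi>0$ be bounded, together with their inverses, by a fixed polynomial in $S,A,H,1/\epsilon$. Let $g_1,\dots,g_n\ge g/n$. Suppose that every greedy policy $\pi$ satisfies the following.
\begin{enumerate}
\item[(a)] At each $(h,s)$ that $\pi$ visits with positive probability, all nonzero gaps are at least $\Gamma$.
\item[(b)] $\EE_0^\pi[GZ_{ij}]=g_i\,\pi_{h_i}(a_{ij}\mid s_i)$ for all $i,j$.
\item[(c)] $\sum_{i,j}\Phi_{ij}(\pi,\mathcal M)\le\Phi$ for every mechanism $\mathcal M$ that the decision-maker may use.
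\end{enumerate}
Then, for large $K$, the regret is at least $c\,g\sqrt{nBK/\Phi}$ on some instance of $\MM_{1/(8S)}$.
\end{lemma}

\begin{proof}
Let $\delta^2=nB/(128K\Phi)$. Draw $\theta_1,\dots,\theta_n$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[B]$. The instance $I_\theta$ has the rewards and initial distribution of $I_0$, and the kernel
\[
P_\theta(s'\mid s,a)=P_0(s'\mid s,a)\Big(1+\delta\sum_{i:\theta_i\ne0}\ind{(s,a)=(s_i,a_{i\theta_i})}\phi_i(s')\Big).
\]
Under any policy, the likelihood ratio of a trajectory with respect to $I_0$ is
\begin{equation}\label{eq:lr}
\ell_\theta=1+\delta\sum_{i:\theta_i\ne0}Z_{i\theta_i}+O_*(\delta^2)\ \ge\ \tfrac12 .
\end{equation}
In particular $I_\theta\in\MM_{1/(8S)}$.

\emph{Regret of one episode.} Given a policy $\pi$, let $\omega(\pi)$ be the probability that it plays a suboptimal action in $I_0$. Let $\bar\pi$ be the greedy policy obtained by moving, at each $(h,s)$, the mass of the suboptimal actions to a fixed optimal one. In $I_0$, the trajectory laws of $\pi$ and $\bar\pi$ are within $\omega(\pi)$ in total variation, and by (a) the policy $\pi$ loses at least $\Gamma\omega(\pi)$. The value of $\pi$ in $I_\theta$ is $\EE_0^\pi[G\ell_\theta]$. Compare $\pi$ with a greedy policy that plays $a_{i\theta_i}$ in each context with $\theta_i\ne0$. By~\eqref{eq:lr} and (b), the regret of $\pi$ in $I_\theta$ is at least
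\begin{equation}\label{eq:onereg}
\frac\Gamma2\,\omega(\pi)+\frac{\delta g}{n}\sum_{i:\theta_i\ne0}\big(1-\bar\pi_{h_i}(a_{i\theta_i}\mid s_i)\big)-O_*(\delta^2).
\end{equation}
Here half of $\Gamma\omega(\pi)$ has absorbed the error $O_*(\delta\omega(\pi))$ made in replacing $\pi$ by $\bar\pi$.

We may assume that the regret averaged over $\theta$ is at most $\delta gK$, since otherwise we are done. Then~\eqref{eq:onereg} gives $\EE\sum_k\omega(\pi^k)=O_*(\sqrt K)$.

\emph{Information.} We have $\Phi_{ij}(\pi,\mathcal M)=\sup_{|\psi|\le H}\EE_0^\pi[2Z_{ij}\psi(M)-\psi(M)^2]$. Hence $\Phi_{ij}(\pi,\mathcal M)\le\Phi_{ij}(\bar\pi,\mathcal M)+O_*(\omega(\pi))$. Writing $\Phi^k_{ij}$ for the value in episode $k$, we obtain from (c)
\begin{equation}\label{eq:totalinfo}
\EE\sum_k\sum_{i,j}\Phi^k_{ij}\le K\Phi+O_*(\sqrt K).
\end{equation}
Let $\theta,\theta'$ differ only in that $\theta_i=0$ and $\theta'_i=j$. The message has density $\EE_0^\pi[\ell_\theta\mid M]$ in $I_\theta$ with respect to its law in $I_0$, and likewise for $\theta'$. Both densities are at least $1/2$, and they differ by $\delta\,\EE^\pi_0[Z_{ij}\mid M]+O_*(\delta^2)$. The $\chi^2$ divergence, and hence the KL divergence, between the two laws is therefore at most $4\delta^2\Phi_{ij}(\pi,\mathcal M)+O_*(\delta^4)$.

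Let $\PP_{ij}$ be the joint law of all messages and of the decision-maker's randomness given $\theta_i=j$. By convexity, the chain rule and $\PP(\theta_i=0)=1/2$,
\[
D_{\rm KL}(\PP_{i0}\|\PP_{ij})\le4\delta^2\,\EE\Big[\sum_k\Phi^k_{ij}\Bigm|\theta_i=0\Big]+O_*(K\delta^4)\le8\delta^2\,\EE\sum_k\Phi^k_{ij}+O_*(1/K).
\]
By~\eqref{eq:totalinfo}, the average of this divergence over $(i,j)\in[n]\times[B]$ is at most $1/16+O_*(K^{-1/2})\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

\emph{Conclusion.} Let $F_{ij}=\frac1K\sum_k\bar\pi^k_{h_i}(a_{ij}\mid s_i)\in[0,1]$. Since $\sum_jF_{ij}\le1$, the average of $\EE[F_{ij}\mid\theta_i=j]$ over $(i,j)$ is at most $1/B+1/4\le3/4$. By~\eqref{eq:onereg}, the regret averaged over $\theta$ is at least $\delta gK/8-O_*(1)\ge\delta gK/9$.
\end{proof}

In the next two constructions, \emph{good} and \emph{bad} are absorbing states with rewards $1$ and $0$. Unspecified rewards are $0$, and unused states are unreachable. The two verifications of (c) are variants of arguments in~\cite{barnes}. They use the following consequence of LDP: given the message, the posterior law of the trajectory has a density $w$ with respect to its prior law, with $\EE w=1$ and $e^{-\epsilon}\le w\le e^\epsilon$.

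\subsection{The first bound}
Let $T=\max(1,\lfloor m/4\rfloor)$ and $B=\max(2,\lfloor A/(2T)\rfloor)$. Form groups $1,\dots,T$ of $B$ actions each. The other actions form group $T+1$, which is nonempty if $T\ge2$.

The user starts in a waiting state. At each step, with probability $1/T$, it leaves for a uniformly chosen one of $S-3$ decision states. At a decision state, an action of group $u$ earns $r_u$, and leads to good with probability $\mu_u$ and to bad otherwise, where
\[
\Gamma=\frac1{8H^2},\qquad r_u=\Gamma\big(2u(H-1)-u^2\big)\in[0,1],\qquad \mu_u=\frac12-2\Gamma u\in\Big[\frac14,\frac12\Big].
\]
At step $t+1$, the value of such an action is
\[
r_u+\mu_u(H-1-t)=\frac{H-1-t}2+\Gamma t^2-\Gamma(t-u)^2 .
\]
The optimal actions therefore form group $\min(t,T+1)$, and (a) holds. If $T=1$, only $t=1$ occurs.

The contexts are the $n=(S-3)T$ pairs $(t+1,s)$ with $t\in[T]$ and $s$ a decision state. The actions of such a context are those of group $t$, and $\phi_i(s')=\ind{s'=\text{good}}-\mu_t$. Each context is visited with a probability $\nu_i\in[1/(en),1/n]$. A greedy policy plays $(s_i,a_{ij})$ only in context $i$. Hence (b) holds with $g_i=\nu_i\mu_t(1-\mu_t)(H-1-t)$, and we can take $g=cH$.

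Under a greedy policy, the variables $Z_{ij}$ have disjoint supports and satisfy $|Z_{ij}|\le1$ and $\EE Z_{ij}^2\le1/n$. In particular $\sum_{i,j}\Phi_{ij}\le1$. By Bessel's inequality, for every value of the message,
\[
\sum_{i,j}\EE[Z_{ij}\mid M]^2=\sum_{i,j}\EE[Z_{ij}(w-1)]^2\le\frac{\Var(w)}n\le\frac{(e^\epsilon-1)(1-e^{-\epsilon})}{n}=\frac1{n\sigma^2}.
\]
So (c) holds with $\Phi=\min(1,1/(n\sigma^2))$. Lemma~\ref{lem:lb} gives regret at least $cHn\sigma\sqrt{BK}$. Since $T\ge m/8$ and $B\ge A/(4T)$, this is at least $cHS\sigma\sqrt{AmK}$.

\subsection{The second bound}
Let $d=\lfloor H/4\rfloor$, $W=8\lceil\sqrt d\,\rceil$ and $n_0=\lfloor(S-2)/((d+1)W)\rfloor$. Since $(d+1)W\le4H^{3/2}$, we have $n_0\ge2$. Let $\vartheta$ be the angle $2\pi/W$.

The states are good, bad and the triples $(h,x,y)\in[d+1]\times\mathbb Z_W\times[n_0]$. The initial state is uniform among those with $h=1$. For $h\le d$, every action leads from $(h,x,y)$ to $(h+1,x+\zeta_h,y')$, where $\zeta_h$ is a uniform sign and $y'$ is uniform. From $(d+1,x,y)$, every action leads to good with probability $(1+\sin\vartheta x)/2$ and to bad otherwise. All actions are optimal, so (a) holds with $\Gamma=1$. By backward induction, the value of $(h,x,y)$ at step $h$ is
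\[
\frac{H-d-1}2\Big(1+(\cos\vartheta)^{d+1-h}\sin\vartheta x\Big).
\]

The contexts are the states with $h\le d$ and $|x|\le W/8$, each taken at its own step $h$. Their number is $n\ge dWn_0/4\ge cS$. We take $B=A$, and we let $\phi_i$ be the sign $\zeta_h$ of the move. Each context is visited with probability $1/(Wn_0)$, so (b) holds with
\[
g_i=\frac1{Wn_0}\cdot\frac{H-d-1}2\,(\cos\vartheta)^{d-h}\cos(\vartheta x)\sin\vartheta .
\]
We have $(\cos\vartheta)^d\ge1-d\vartheta^2/2\ge1/2$, $\cos(\vartheta x)\ge1/2$ and $\sin\vartheta\ge4/W$. Thus $ng_i\ge cHd/W$, and we can take $g=cH\sqrt d$.

Let $Z=(Z_{ij})_{i,j}$. Each coordinate is used at most once in a trajectory, so $\|Z\|_2^2\le d$. For the same reason, for any vector $v$ we can write $\langle v,Z\rangle=\sum_hv_h\zeta_h$ with predictable coefficients satisfying $\sum_hv_h^2\le\|v\|_2^2$. Hence $\EE e^{\langle v,Z\rangle}\le e^{\|v\|_2^2/2}$. Fix a value of the message and take $v=\EE[Zw]$, the conditional mean of $Z$. Jensen's inequality gives
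\[
e^{\|v\|_2^2}\le\EE\big[we^{\langle v,Z\rangle}\big]\le e^{\epsilon+\|v\|_2^2/2}.
\]
So $\|v\|_2^2\le2\epsilon$, and (c) holds with $\Phi=\min(2\epsilon,d)$. Lemma~\ref{lem:lb} gives regret at least $cH\sqrt{SAKd/\Phi}\ge cH\sqrt{SAK(1+H/\epsilon)}$. \qed

\section{Proof of Theorem~\ref{thm:ubada}}\label{app:ubada}
\subsection{Preliminaries}
The user replaces each reward by a Bernoulli variable $b$ with that mean, which changes no value function. Step $h$ then consists of a pair $z_h=(S_h,A_h)$ and an \emph{outcome} $o_h=(b,S_{h+1})$. To treat the unknown initial distribution like a transition, we add a step $0$ with a dummy pair $z_0$ and outcome $(0,S_1)$. A \emph{model} $P'$ assigns a law $P'_z$ on outcomes to each pair $z$, with $b=0$ at $z_0$. The true model is $P$. We write $P'_zf$ for the mean of $f$ under $P'_z$. For a function $V$ of the state, we put $f_V(b,s')=b+V(s')$.

Let $q^\pi_{P'}(h,z)$ be the probability that $z_h=z$ under $\pi$ and $P'$, and let $q^\pi_{P'}(z)=\sum_hq^\pi_{P'}(h,z)$. Let $v^\pi_{P'}$ be the expected total reward. We use the standard simulation relations, in which $V'$ is the value function of $\pi$ in $P'$:
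\begin{align}
v^\pi_{P'}-v^\pi_P&=\sum_{h,z}q^\pi_P(h,z)\,(P'_z-P_z)f_{V'_{h+1}},\label{eq:sim}\\
\sum_{h,z}|q^\pi_{P'}(h,z)-q^\pi_P(h,z)|&\le H\sum_zq^\pi_P(z)\|P'_z-P_z\|_1.\label{eq:occ}
\end{align}
Moreover, if two models are within $\eta$ in $\ell_1$ at every pair, their optimal value and $Q$-functions are within $H^2\eta$.

Within a phase of an algorithm, write $q_k=q_P^{\pi^k}$ and $N_k(z)=\sum_{i\le k}q_i(z)$. Since $q_k(z)\le H$ and $x\le2\log(1+x)$ on $[0,1]$, we have for all $w>0$
\begin{equation}\label{eq:count}
\sum_{k:N_{k-1}(z)\ge H}\frac{q_k(z)}{N_{k-1}(z)}\le2L,\qquad
\sum_kq_k(z)\min\Big(1,\frac w{N_{k-1}(z)}\Big)\le2H+2wL .
\end{equation}

We use Freedman's inequality~\cite{freedman} in the following form. If $X_k$ are martingale differences bounded by $\bar x$, and $\Sigma_k$ is the sum of the first $k$ conditional variances, then with probability $1-\delta$, for all $k\le K$,
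\[
\Big|\sum_{i\le k}X_i\Big|\le C\sqrt{\Sigma_k\log(2K/\delta)}+C\bar x\log(2K/\delta).
\]
Events of probability $O(1/K)$ contribute $O(H)$ to the regret, and we ignore them. If a confidence set is empty, the algorithm makes an arbitrary choice.

\begin{lemma}[Signed unary encoding]\label{lem:oue}
There is an $\epsilon$-LDP mechanism on $\{x\in\mathbb R^d:\|x\|_1\le1\}$ whose output $\hat x$ satisfies $\EE\hat x=x$, $\|\hat x\|_\infty\le2+4\sigma$ and
\[
\EE\langle f,\hat x\rangle^2=\sum_jf_j^2\,(8\sigma^2+2|x_j|)\qquad\text{for all }f\in\mathbb R^d.
\]
\end{lemma}

\begin{proof}
Let $v\in\{0,1\}^{[d]\times\{\pm\}}$ be the indicator of $(j,\operatorname{sign}x_j)$ with probability $|x_j|$, and zero with the remaining probability. Apply OUE~\cite{oue}: draw independent bits $M_i$ with mean $1/2$ if $v_i=1$, and mean $a=1/(e^\epsilon+1)$ otherwise. Changing $v$ multiplies the probability of any output by at most $(1-a)/a=e^\epsilon$. Given $v$, the variables $\hat v_i=(M_i-a)/(1/2-a)$ are independent, with mean $v_i$ and variance $4\sigma^2+v_i$. Put $\hat x_j=\hat v_{j,+}-\hat v_{j,-}$. The claims follow because $v$ has at most one nonzero entry.
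\end{proof}

Let $n(z,o)$ be the number of steps with pair $z$ and outcome $o$. The \emph{histogram mechanism} applies Lemma~\ref{lem:oue} to $n/(2H)$ and multiplies the output by $2H$, which gives an unbiased estimate $\hat n(z,o)$. When a user chooses between two mechanisms with a reported fair coin, the result is still $\epsilon$-LDP. In that case each estimate is doubled if its mechanism was used and set to zero otherwise. This preserves its mean and doubles its second moment.

Let $\hat N_k(z,o)$ be the sum of the first $k$ estimates of a phase, and let $\hat N_k(z)=\sum_o\hat N_k(z,o)$. If the phase has at most $n\le K$ episodes, Azuma's inequality shows that with probability $1-1/K$, for all $k$ and $z$,
\[
\|\hat N_k(z,\cdot)-N_k(z)P_z\|_1\le\beta:=CSH(1+\sigma)\sqrt{nL}.
\]
In particular $|\hat N_k(z)-N_k(z)|\le\beta$. Let $\mathcal C_k$ be the set of models $P'$ such that
\begin{equation}\label{eq:consistent}
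\|\hat N_i(z,\cdot)-\hat N_i(z)P'_z\|_1\le2\beta\qquad\text{for all $z$ and all $i\le k$}.
\end{equation}
On this event $P\in\mathcal C_k$, and the triangle inequality gives
\begin{equation}\label{eq:l1}
N_k(z)\,\|P'_z-P_z\|_1\le4\beta\qquad\text{for all }P'\in\mathcal C_k .
\end{equation}

\subsection{The warm-up}
\begin{lemma}\label{lem:explore}
Let $\Pi$ be a set of deterministic policies and let $n\le K$. From $n$ episodes that use policies in $\Pi$ and the histogram mechanism, one can compute a model $\hat P$ such that, with probability $1-1/K$,
\[
\max_{\pi\in\Pi}\sum_zq_P^\pi(z)\|\hat P_z-P_z\|_1=O_*(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $d_k(z)$ be the $\ell_1$ diameter of $\{P'_z:P'\in\mathcal C_k\}$. By~\eqref{eq:l1}, $d_k(z)\le\min(2,8\beta/N_k(z))$. In episode $k$, play a policy that attains
\[
u_k=\max_{\pi\in\Pi}\ \max_{P'\in\mathcal C_{k-1}}\ \sum_zq^\pi_{P'}(z)\,d_{k-1}(z).
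\]
By~\eqref{eq:occ}, $u_k\le(1+2H)\sum_zq_k(z)d_{k-1}(z)$. By~\eqref{eq:count}, $\sum_ku_k=O_*(\sqrt n)$. The sets $\mathcal C_k$ decrease, so $u_k$ is nonincreasing and $u_n=O_*(n^{-1/2})$. Output any $\hat P\in\mathcal C_{n-1}$. Since $P\in\mathcal C_{n-1}$, the quantity in the statement is at most $u_n$.
\end{proof}

The warm-up applies the lemma to all deterministic policies, with $n=\lceil\sqrt K\rceil$. Its regret is at most $2H\sqrt K$. If $s$ is reachable, then for every $a$ some deterministic policy has $q_P^\pi(s,a)\ge p$. Also $q^\pi_P(z_0)=1$. For large $K$ we therefore have
\begin{equation}\label{eq:eta}
\|\hat P_z-P_z\|_1\le\eta:=K^{-1/5}
\end{equation}
at all these pairs. At unreachable states we redefine $P_z=\hat P_z$, which changes neither the law of any trajectory nor the regret. From now on we condition on the warm-up and assume that~\eqref{eq:eta} holds for every $z$.

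\subsection{The residual mechanism}
Let $U_t$ be the optimal value function of $\hat P$ when $t\ge0$ steps remain. Then $U_0=0$ and $0\le U_{t+1}-U_t\le1$. For each dyadic interval $J=(t,t']=(i2^j,(i+1)2^j]\subseteq(0,H]$, define $D_J=U_{t'}-U_t\in[0,|J|]$. We view $D_J$ as a function of the outcome through its next state. Add an index $0$ with $D_0(b,s')=b$, and let $\mathcal J$ be the set of all indices. Over the dyadic intervals,
\[
\sum_J|J|\le2HL,\qquad\sum_J|J|^2\le2H^2 .
\]
For each $t\le H$, the binary expansion of $t$ gives $f_{U_t}=\sum_{J\in\mathcal J(t)}D_J$ for a set $\mathcal J(t)$ of at most $3L$ indices. Define the residual vector
\[
\phi_z(o)=\big(D_J(o)-\hat P_zD_J\big)_{J\in\mathcal J}.
\]
Let $C_1$ be a large constant, $\Lambda=C_1HL^2$ and $j_*=\lceil\log_4(H+1)\rceil$. The \emph{residual mechanism} works as follows.
\begin{enumerate}
\item Draw $\xi\in\{\pm1\}^{\mathcal J}$ uniformly, and put $x_z=\Lambda^{-1}\sum_{h:z_h=z}\langle\xi,\phi_z(o_h)\rangle$.
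\item Draw $j$ uniformly from $\{0,\dots,j_*\}$. Draw a set $\mathcal T$ that contains each pair independently with probability $4^{-j}$.
\item If $\|x\|_2>1$, put $y=0$. Otherwise, define the \emph{level} of $z$ as the largest $i\le j_*$ with $|x_z|\le2^{-i}$, and put
\[
y_z=\frac{2^jx_z}{C_1L}\,\ind{z\in\mathcal T,\ z\text{ has level }j}.
\]
If $\|y\|_1>1$, reset $y$ to $0$.
\item Send $(\xi,j,\mathcal T)$ and the output $\hat y$ of Lemma~\ref{lem:oue} applied to $y$.
\end{enumerate}
The triple $(\xi,j,\mathcal T)$ is independent of the trajectory, so this mechanism is $\epsilon$-LDP. The next lemma is the main step of the proof.

\begin{lemma}\label{lem:norm}
Under any policy, $\PP(\|x\|_2>1)\le3K^{-2}$.
\end{lemma}

\begin{proof}
Let $\psi_z(o)=(D_J(o)-P_zD_J)_J$ be the vector centered at the true model. Let $\mathcal G_h$ be the history of the episode up to and including $z_h$.

\emph{Total variance.} For every $z=(s,a)$ and every $t\le H$, we have $\hat P_zU_t\le U_{t+1}(s)\le U_t(s)+1$. By~\eqref{eq:eta} and $H\eta\le1$,
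\[
c_t(z):=U_t(s)+2-P_zU_t\ge0 .
\]
Telescoping gives $\EE[\sum_{i\ge h}c_t(z_i)\mid\mathcal G_h]\le3H$ for every $h\ge1$. Note that $t$ need not be the true number of remaining steps.

Let $J=(t,t']$. Then $D_J(s)-P_zD_J=c_{t'}(z)-c_t(z)\le c_{t'}(z)$, and so
\begin{align*}
\Var_{P_z}(D_J)&=\big(P_zD_J^2-D_J(s)^2\big)+\big(D_J(s)+P_zD_J\big)\big(D_J(s)-P_zD_J\big)\\
&\le\big(P_zD_J^2-D_J(s)^2\big)+2|J|\,c_{t'}(z).
\end{align*}
The first term telescopes in expectation along the trajectory. Hence
\[
\EE\Big[\sum_{i\ge h}\Var_{P_{z_i}}(D_J)\Bigm|\mathcal G_h\Big]\le|J|^2+6H|J|\le7H|J|.
\]
Put $W_h=\|\psi_{z_h}(o_h)\|_2^2+\EE[\|\psi_{z_h}(o_h)\|_2^2\mid\mathcal G_h]$. Summing over $\mathcal J$ gives $\EE[\sum_{i\ge h}W_i\mid\mathcal G_h]\le30H^2L$ for $h\ge1$. We also have $W_h\le5H^2$ for $h\ge0$.

Cut the steps $1,\dots,H$ into consecutive blocks, closing a block as soon as its sum of $W_h$ exceeds $60H^2L$. By Markov's inequality, each new block is closed with conditional probability at most $1/2$. Each block has sum at most $65H^2L$. So with probability $1-K^{-2}$,
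\begin{equation}\label{eq:W}
\sum_{h=0}^HW_h\le CH^2L^2 .
\end{equation}

\emph{Projection.} By Hoeffding's inequality, with probability $1-K^{-2}$,
\begin{equation}\label{eq:proj}
\langle\xi,\psi_z(o)\rangle^2\le CL\|\psi_z(o)\|_2^2\qquad\text{for all }z,o .
\end{equation}

\emph{Repeated visits.} Condition on $\xi$ and fix $z$. The variables $X_h=\ind{z_h=z}\langle\xi,\psi_z(o_h)\rangle$ are martingale differences. Put $\tilde x_z=\sum_hX_h$ and $\Sigma_z=\sum_h(X_h^2+\EE[X_h^2\mid\mathcal G_h])$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives $\EE\exp(\lambda\tilde x_z-\lambda^2\Sigma_z/2)\le1$ for all real $\lambda$, as in~\cite{bercu}. Take a union bound over $z$ and over $\lambda=\pm2^{-i}$ with $0\le i\le CL$. With probability $1-K^{-2}$, all of them satisfy
\[
|\tilde x_z|\le|\lambda|\Sigma_z/2+CL/|\lambda| .
\]
Since $\Sigma_z$ is at most polynomial in $H$, we can choose $|\lambda|$ within a factor $2$ of $\min(1,\sqrt{L/\Sigma_z})$. This gives $\tilde x_z^2\le CL(\Sigma_z+L)$.

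At most $H+1$ coordinates of $\tilde x$ are nonzero, and $\sum_z\Sigma_z\le CL\sum_hW_h$ by~\eqref{eq:proj}. With~\eqref{eq:W} we get $\|\tilde x\|_2\le CHL^2$. Finally, $\|\Lambda x-\tilde x\|_1=O_*(\eta)\le1$ by~\eqref{eq:eta}. The lemma follows if $C_1$ is large enough.
\end{proof}

The decision-maker estimates $x_z$ by
\[
\hat x_z=C_1L(j_*+1)\,2^j\,\ind{z\in\mathcal T}\,\hat y_z=O_*(1).
\]
Suppose that $\|x\|_2\le1$. Then at most $4^{j+1}$ nonzero coordinates have level $j$: for $j<j_*$ they exceed $2^{-j-1}$ in absolute value, and for $j=j_*$ we use $H+1\le4^{j_*}$. The number of them that fall in $\mathcal T$ is binomial with mean at most $4$, and each has $|y_z|\le1/(C_1L)$. So $y$ is reset with probability at most $K^{-2}$. Without the reset, $\hat x_z$ would have conditional mean $x_z$ given $\xi$ and the trajectory. Combining this with Lemma~\ref{lem:norm} and averaging over $\xi$, we obtain under policy $\pi$
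\begin{equation}\label{eq:mean}
\EE[\Lambda\,\xi_J\,\hat x_z]=q^\pi_P(z)\,(P_z-\hat P_z)D_J+O_*(K^{-2}).
\end{equation}
We have $\PP(z\in\mathcal T\mid j)=4^{-j}$, and $y_z=0$ unless $z$ is visited. Lemma~\ref{lem:oue} therefore gives
\begin{equation}\label{eq:second}
\EE[\hat x_z^2]\le CL^4\big(\sigma^2+\min(1,q^\pi_P(z))\big).
\end{equation}

\subsection{The regret}
Restart the episode index and the counts after the warm-up, and take $n=K$ in the definition of $\beta$. Call $(s,a)$ \emph{active} in episode $k$ if $\pi^k_h(s)=a$ for some $h$. The pair $z_0$ is always active. Inactive pairs are not visited. Let $K_k(z)$ be the number of episodes $i\le k$ in which $z$ is active, and put
\[
Y_k(z,t)=\sum_{i\le k}\ind{z\text{ is active in episode }i}\ \Lambda\,\hat x^i_z\sum_{J\in\mathcal J(t)}\xi^i_J .
\]
By~\eqref{eq:mean}, \eqref{eq:second} and Freedman's inequality, with probability $1-1/K$, for all $k$, $z$ and $t\le H$,
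\[
\big|Y_k(z,t)-N_k(z)(P_z-\hat P_z)f_{U_t}\big|\le C_2HL^6\sqrt{\sigma^2K_k(z)+\min(K_k(z),N_k(z))}+O_*(1),
\]
where $C_2$ is an absolute constant. Define
\[
w_k(z)=C_2HL^6\sqrt{\sigma^2K_k(z)+\min(K_k(z),|\hat N_k(z)|)}+K^{1/3}.
\]
Call a model $P'\in\mathcal C_k$ \emph{plausible} if, for all $z$ and $t\le H$,
\begin{equation}\label{eq:plausible}
\|P'_z-\hat P_z\|_1\le\eta,\qquad\big|Y_k(z,t)-\hat N_k(z)(P'_z-\hat P_z)f_{U_t}\big|\le w_k(z).
\end{equation}
The true model is plausible. Indeed, replacing $N_k$ by $\hat N_k$ costs $O_*(\sqrt\beta)=O_*(K^{1/4})$ in the square root and $O_*(\beta\eta)=O_*(K^{3/10})$ on the left. Both are absorbed by $K^{1/3}$.

Let $P'$ be plausible, with optimal values $U'_t$, so that $\|U'_t-U_t\|_\infty\le H^2\eta$. Applying~\eqref{eq:plausible} to $P'$ and $P$, and then~\eqref{eq:l1}, gives
\begin{align*}
N_k(z)\,|(P'_z-P_z)f_{U'_t}|&\le|\hat N_k(z)|\,|(P'_z-P_z)f_{U_t}|+O_*(\beta\eta)+N_k(z)\|P'_z-P_z\|_1H^2\eta\\
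&\le2w_k(z)+O_*(K^{3/10})\ \le\ 3w_k(z).
\end{align*}
The policy $\pi^k$ is optimal for a model that is plausible after episode $k-1$ and whose optimal value is at least that of $P$. By~\eqref{eq:sim} and~\eqref{eq:count}, the regret after the warm-up is at most
\[
\sum_k\sum_zq_k(z)\min\Big(H,\frac{3w_{k-1}(z)}{N_{k-1}(z)}\Big)\le CH^2SA+6L\sum_z\max_kw_k(z).
\]
For the final counts, we have $\sum_zK_k(z)\le2SmK$, because a deterministic policy prescribes at most $m$ actions at each state. We also have $\sum_zN_k(z)\le2HK$. Using $|\hat N_k|\le N_k+\beta$ and the Cauchy--Schwarz inequality,
\[
\sum_z\max_kw_k(z)\le CHL^6\sqrt{SAK\big(Sm\sigma^2+\min(Sm,H)\big)}+O_*(K^{1/3}).
\]
Adding the regret $2H\sqrt K$ of the warm-up proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lbfix}}\label{app:lbfix}
If $H<16$, the claim follows from Theorem~\ref{thm:lbada}. Assume $H\ge16$ and fix the mechanism $\mathcal M$. We apply Lemma~\ref{lem:lb}.

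\paragraph{The base instance}
Let $T=2^\ell$ be the largest power of two not exceeding $H/8$. Put
\[
n_0=\lfloor S/4\rfloor,\qquad D=\Big\lfloor\frac S{16T^2}\Big\rfloor\ge H^3\log(SA),\qquad\alpha=\frac1{4H},\qquad x_t=H-t-2-\ell .
\]
For $t\in[T]$ we have $x_t\ge H/2$. Let $\chi_1,\dots,\chi_T$ be nonconstant columns of the Sylvester--Hadamard matrix of order $2T$. Given signs $\varsigma_{\gamma u}$, to be chosen below, define $c_u(v)=\varsigma_{\gamma u}\chi_u(r)$ for $u\in[T]$ and $v=(\gamma,r)\in[D]\times[2T]$. For uniform $v$, the functions $c_u$ are orthonormal and have mean zero. The instance is as follows.
\begin{itemize}
\item The user starts at a uniform position in a chain of $T$ waiting states. It reaches a uniformly chosen one of $n_0$ decision states at step $t+1$, where $t$ is uniform on $[T]$.
\item Every action at a decision state leads to the root of a uniformly chosen tree $v$. Each tree is a complete binary tree with leaves $u\in[T]$. Actions $1$ and $2$ move to the two children.
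\item Leaf $u$ of tree $v$ leads to good with probability $(1+\alpha c_u(v))/4$, to bad with probability $(1-\alpha c_u(v))/4$, and to the timer state $y_{x_u}$ with probability $1/2$.
\item The timer states form one chain $y_{x_1}\to\dots\to y_2\to y_1\to\text{bad}$. Good and bad are absorbing.
\end{itemize}
This uses at most $S$ states, and the instance lies in $\MM_{1/(4S)}$.

The reward is the sum of two parts. The first is $1/2$ at good and at $y_1$, $1/4$ at the other timer states, and $0$ elsewhere. The second is $1/2$ for a \emph{regular} action and $0$ otherwise. The regular actions are all actions at decision states, actions $1$ and $2$ at internal tree nodes, and action $1$ elsewhere. An irregular action has the transitions of action $1$, so its gap is at least $1/2$.

\paragraph{Conditions (a) and (b)}
A user who decides at step $t+1$ has $x_t$ steps left after the leaf. In the first part of the reward, the timer started at $y_{x_u}$ then pays $(x_u+1)/4$ if $x_u\le x_t$, and $x_t/4$ otherwise. So leaf $u=t$ gains at least $1/8$ in expectation from the timer over any other leaf. The contributions of good to two leaves differ by at most $\alpha H/4=1/16$. A greedy policy therefore plays regular actions and goes to leaf $t$, and (a) holds with $\Gamma=1/16$.

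The contexts are the $n=n_0T$ pairs $(t+1,s)$ with $s$ a decision state. We take $B=A$, and we let $\phi_i$ equal $c_t(v)$ at the root of tree $v$. Write $Z_{sta}$ for the corresponding variable $Z_{ij}$, and $\pi_{sta}=\pi_{t+1}(a\mid s)$. Given the arrival index $t'$, the decision state, the action and the tree $v$, the mean of $G$ is $\alpha x_{t'}c_{t'}(v)/8$ plus a term that does not depend on $v$. By orthonormality,
\[
\EE_0^\pi[GZ_{sta}]=\frac{\alpha x_t}{8n}\,\pi_{sta}.
\]
So (b) holds with $g=1/64$.

\paragraph{Condition (c)}
Let $\nu$ be the law of the message for one fixed trajectory, and let $f_\tau\in[e^{-\epsilon},e^\epsilon]$ be the density of $\mathcal M(\tau)$ with respect to $\nu$. All norms below are in $L^2(\nu)$. We have $\|f_\tau-1\|\le2\epsilon$ and
\begin{equation}\label{eq:phil2}
\Phi_{sta}=\int\frac{\EE_0^\pi[Z_{sta}f_\tau]^2}{\EE_0^\pi[f_\tau]}\,d\nu\le e\,\big\|\EE_0^\pi[Z_{sta}(f_\tau-1)]\big\|^2 .
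\end{equation}
Fix $(s,t',a)$. Under a greedy policy, the trajectory with this decision is determined by $v$ and by the state that follows the leaf. This correspondence depends neither on the signs nor on the policy. Hence the conditional mean of $f_\tau-1$ given $v$ is
\[
F(v)=F_0(v)+\alpha\,c_{t'}(v)F_1(v),
\]
where $F_0(v)$ and $F_1(v)$ have norm at most $2\epsilon$ and do not depend on the signs or the policy. Put $X_{st'a}(t)=\avg_vc_t(v)F(v)$. Then
\[
X_{st'a}(t)=\ind{t=t'}\,\alpha\avg_vF_1(v)+E_{st'a}(t),
\]
where
\[
E_{st'a}(t)=\frac1D\sum_\gamma\varsigma_{\gamma t}\avg_r\chi_t(r)F_0(\gamma,r)
+\ind{t\ne t'}\frac\alpha D\sum_\gamma\varsigma_{\gamma t}\varsigma_{\gamma t'}\avg_r\chi_t(r)\chi_{t'}(r)F_1(\gamma,r).
\]

Draw the signs independently and uniformly, and view $E_{st'a}$ as an element of the Hilbert space $L^2(\nu)^T$. Each of its two parts is a sum of fixed vectors $e_i$, indexed by $i=(\gamma,t)$, multiplied by independent uniform signs. For each part, Bessel's inequality gives $\sum_i\|e_i\|^2\le4\epsilon^2/D$. In a Hilbert space, such a sum has norm at least $u$ with probability at most $2\exp(-u^2/(2\sum_i\|e_i\|^2))$~\cite{pinelis}. By a union bound, we can fix the signs so that
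\[
\sum_t\|E_{st'a}(t)\|^2\le\frac{C\epsilon^2\log(SA)}D\le\frac{C\epsilon^2}{H^3}\qquad\text{for all }s,t',a .
\]

For every greedy policy, $\EE_0^\pi[Z_{sta}(f_\tau-1)]=\frac1n\sum_{t'}\pi_{st'a}X_{st'a}(t)$. By~\eqref{eq:phil2} and the triangle inequality in $L^2(\nu)^T$,
\[
\sum_t\Phi_{sta}\le\frac{C\epsilon^2}{n^2}\Big(\alpha^2\sum_t\pi_{sta}^2+\frac1{H^3}\Big(\sum_{t'}\pi_{st'a}\Big)^2\Big).
\]
The sum over $a$ of the last parenthesis is at most $\alpha^2T+T^2/H^3\le CT/H^2$. Summing over $s$ shows that (c) holds with $\Phi=C\epsilon^2/(nH^2)$. Lemma~\ref{lem:lb} gives regret at least $c\,nH\sqrt{AK}/\epsilon$, and $n\ge cSH$. \qed

\section{Proof of Theorem~\ref{thm:ubfix}}\label{app:ubfix}
We use the notation of Appendix~\ref{app:ubada} and the following result.

\begin{theorem}[{\cite[Proposition 5.1]{lsw}}]\label{thm:lsw}
Consider a stochastic bandit with $k$ arms, known features $\varphi_a\in\mathbb R^d$, $1$-subgaussian noise and means $\mu_a$ that differ by at most $1$. Suppose that $|\mu_a-\langle\varphi_a,\theta\rangle|\le\zeta$ for some $\theta$ and all $a$. Then phased elimination has expected regret at most $C\big(\sqrt{dn\log(nk)}+\zeta n\sqrt d\log n\big)$ over $n$ rounds.
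\end{theorem}

Every user tosses and reports a fair coin. According to its value, the user applies the histogram mechanism, or applies Lemma~\ref{lem:oue} to the scalar $G/H$, where $G$ is the total reward. The second branch yields an estimate $\hat G$ with mean $v_P^\pi$ and $|\hat G|\le CH/\epsilon$. The algorithm has three phases.

\emph{Phase 1.} Run the warm-up, so that~\eqref{eq:eta} holds. Every gap of $\hat P$ is then within $2H^2\eta$ of the true gap $\Delta_h(z)$. At each $(h,s)$, retain the actions whose gap in $\hat P$ is at most $2H^2\eta$. Let $\Pi$ be the set of deterministic policies that use only retained actions. Then $\Pi$ contains an optimal policy, $|\Pi|\le A^{SH}$, and all retained actions have $\Delta_h(z)\le4H^2\eta$. If $v^*$ is the optimal expected total reward, then
\begin{equation}\label{eq:gaps}
v^\pi_P=v^*-\sum_{h\in[H],z}q^\pi_P(h,z)\Delta_h(z).
\end{equation}
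In particular, each policy in $\Pi$ loses at most $4H^3\eta$.

\emph{Phase 2.} Apply Lemma~\ref{lem:explore} to $\Pi$ with $n=\lceil K^{2/3}\rceil$, and call the output $\tilde P$. The regret of this phase is $O_*(K^{2/3}\eta)=O_*(K^{7/15})$. Let $\varphi_\pi=(q^\pi_{\tilde P}(h,z))_{h\in[H],z}\in\mathbb R^{SAH}$. By~\eqref{eq:occ}, for every $\pi\in\Pi$, this vector is within $O_*(K^{-1/3})$ of the true occupancy measure in $\ell_1$. Both vectors have total mass $H$ and are supported on retained actions. With $\theta(h,z)=v^*/H-\Delta_h(z)$, equation~\eqref{eq:gaps} gives
\[
|v^\pi_P-\langle\varphi_\pi,\theta\rangle|\le4H^2\eta\cdot O_*(K^{-1/3})=O_*(K^{-8/15})\qquad\text{for all }\pi\in\Pi .
\]

\emph{Phase 3.} In the remaining episodes, run phased elimination with arms $\Pi$, features $\varphi_\pi$ and rewards $\epsilon\hat G/(CH)$. By Theorem~\ref{thm:lsw}, the regret of this phase is at most
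\[
\frac{CH}\epsilon\sqrt{SAH\cdot K\log(KA^{SH})}+O_*(K^{7/15}).
\]
The first term is at most $CH^2S\sqrt{AK\log(AK)}/\epsilon$. For large $K$, all other contributions are $O(H\sqrt K)$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
We use the notation of Appendix~\ref{app:ubada}. The initial distribution may now vary, so $q_k$ is computed from $\rho^k$, and we ignore the dummy pair.

Let $\epsilon_0=4\log(SAH)$ and $R=\min(H,\lfloor\epsilon/\epsilon_0\rfloor)$. Each user sends the average $\hat n$ of $R$ independent runs of the histogram mechanism with parameter $\epsilon_0$. This is $\epsilon$-LDP by composition. Let $\sigma_0\le2(SAH)^{-2}$ be the value of $\sigma$ at $\epsilon_0$, and put
\[
\kappa=5H/R,\qquad\lambda=H\big(\sigma_0\sqrt{SKL}+SL\big).
\]
Note that $\kappa L\le5\lambda$ and $H\le\lambda$.

\paragraph{Confidence sets}
Fix a pair $z$ and a function $f$ of the outcome, and let $X=\sum_o\hat n(z,o)f(o)$. Then $|X|\le CHS\|f\|_\infty$. Given the pairs and outcomes of the episode, $X$ has mean $\sum_on(z,o)f(o)$, and by Lemma~\ref{lem:oue} its variance is at most
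\[
\frac1R\sum_of(o)^2\big(32H^2\sigma_0^2+4H\,n(z,o)\big).
\]
If $P_zf=0$, the conditional mean is a sum of martingale differences, with second moment $q_k(z)P_zf^2$. In that case
\[
\EE X^2\le\kappa\,q_k(z)P_zf^2+CSH^2\sigma_0^2\|f\|_\infty^2 .
\]
For $f=1$ we have instead $\EE X^2\le5Hq_k(z)+CSH^2\sigma_0^2$.

For a model $P'$ with optimal values $V'_h$, let $\mathcal F(P')$ consist of the indicators of single outcomes and the functions $f_{V'_{h+1}}$, $h\in[H]$. Call $P'$ \emph{plausible} after episode $k$ if, for all $z$ and $f\in\mathcal F(P')$,
\[
\Big|\sum_o\hat N_k(z,o)\big(f(o)-P'_zf\big)\Big|\le C_3\sqrt{\kappa L\,|\hat N_k(z)|\Var_{P'_z}(f)}+C_3\lambda\|f\|_\infty .
\]
By Freedman's inequality, two facts hold for all $k$ and $z$ with probability $1-1/K$. First, $|\hat N_k(z)-N_k(z)|\le N_k(z)/2+C\lambda$. Second, $P$ satisfies the last display with $N_k$ in place of $|\hat N_k|$ and with an absolute constant. Since $N_k\le2|\hat N_k|+C\lambda$ and $\kappa L\le5\lambda$, the true model is plausible if $C_3$ is large enough.

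Let $Q^k_h(z)$ be the largest optimal $Q$-value at $(h,z)$ among the models that are plausible after episode $k-1$. Let $V^k_h(s)=\max_aQ^k_h(s,a)$, and let $\pi^k$ choose a maximizing action. Then $V^k\ge V^*$.

\paragraph{One-step error}
Fix $k,h,z$, and let $P'$ attain $Q^k_h(z)$. Write $N=N_{k-1}(z)$, $f'=f_{V'_{h+1}}$, $f^*=f_{V^*_{h+1}}$ and $u=f'-f^*$. Suppose that $N\ge C_4\lambda$ for a large constant $C_4$. Then $\hat N_{k-1}(z)\in[N/4,2N]$. The signed measure $\bar P=\hat N_{k-1}(z,\cdot)/\hat N_{k-1}(z)$ satisfies
\begin{equation}\label{eq:bern}
|(\bar P-P'_z)f|\le C\sqrt{\frac{\kappa L\Var_{P'_z}(f)}N}+\frac{C\lambda\|f\|_\infty}N\qquad\text{for }f\in\mathcal F(P'),
\end{equation}
and the same holds with $P$ in place of $P'$. Applying both versions to indicators gives $P'_z(o)\le2P_z(o)+C\lambda/N$. Since $|u|\le H$, it follows that
\[
\Var_{P'_z}(f')\le2\Var_{P_z}(f')+\frac{CSH^2\lambda}N\le4\Var_{P_z}(f^*)+4HP_z|u|+\frac{CSH^2\lambda}N .
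\]
The indicator bounds for $P$ and the Cauchy--Schwarz inequality also give
\[
|(\bar P-P_z)u|\le C\sqrt{\frac{\kappa LSH\,P_z|u|}N}+\frac{CSH\lambda}N .
\]
Now write $(P'_z-P_z)f'=(P'_z-\bar P)f'+(\bar P-P_z)f^*+(\bar P-P_z)u$. By~\eqref{eq:bern}, the last two displays and the AM--GM inequality,
\[
(P'_z-P_z)f'\le b^k_h(z)+\frac1HP_z|u|,\qquad b^k_h(z):=C\sqrt{\frac{\kappa L\Var_{P_z}(f^*)}N}+\frac{CSH^2\lambda}N .
\]
We have $|u|\le(V^k_{h+1}-V'_{h+1})+(V^k_{h+1}-V^*_{h+1})$, where both differences are nonnegative. Therefore
\begin{align*}
Q^k_h(z)-P_zf_{V^k_{h+1}}&=(P'_z-P_z)f'-P_z(V^k_{h+1}-V'_{h+1})\\
&\le b^k_h(z)+\frac1HP_z(V^k_{h+1}-V^*_{h+1}).
\end{align*}
If $N<C_4\lambda$, the same inequality holds with $b^k_h(z):=H$.

\paragraph{The regret}
Since $V^*\ge V^{\pi^k}$, we obtain for $z=(s,\pi^k_h(s))$ the recursion of~\cite{azar}:
\[
(V^k_h-V^{\pi^k}_h)(s)\le b^k_h(z)+\Big(1+\frac1H\Big)P_z\big(V^k_{h+1}-V^{\pi^k}_{h+1}\big).
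\]
Hence the regret is at most $e\sum_{k,h,z}q_k(h,z)b^k_h(z)$. The terms with $N_{k-1}(z)<C_4\lambda$ contribute at most $CSAH\lambda$.

For the other terms, note that $V^*_h(s)\ge P_zV^*_{h+1}$ for every $z=(s,a)$, so
\[
\Var_{P_z}(V^*_{h+1})\le\big(P_z(V^*_{h+1})^2-V^*_h(s)^2\big)+2H\big(V^*_h(s)-P_zV^*_{h+1}\big).
\]
Both parts telescope in expectation, and we get $\sum_{h,z}q_k(h,z)\Var_{P_z}(f_{V^*_{h+1}})\le5H^2$ in every episode. By the Cauchy--Schwarz inequality and~\eqref{eq:count}, the regret is at most
\[
CHL\sqrt{\kappa SAK}+CS^2AH^2\lambda L .
\]
Finally, $\kappa=\tilde O(1+H/\epsilon)$, and the bound on $\sigma_0$ gives $S^2AH^2\lambda=\tilde O(H\sqrt{SK}+H^3S^3A)$. \qed

\end{document}
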